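# Exact Convergence Rates near Perfect Global Minima of Two-layer Neural Networks at Overparameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two-layer networks with analytic activation, we determine how fast gradient flow approaches the global minima that recover a narrower target. The rate is governed by an integer $\kappa$, which counts sign alternations in the partial sums of the outer weights of coinciding neurons. Once generic samples reach the separation threshold of a branch of minima, the following hold at almost every point of it: (i) the Łojasiewicz exponent is exactly $1-\frac1{2\kappa}$; (ii) for $\kappa\ge2$, the loss is $O(t^{-\kappa/(\kappa-1)})$ along every nearby flow, and has exactly this order on an open set of initial values; (iii) for $\kappa\le3$, almost every nearby flow has the slowest rate, and this can fail for $\kappa=4$. With $s$ surplus neurons, each of the laws $t^{-2},t^{-3/2},\dots,t^{-1-1/s}$ therefore occurs with positive probability.

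**keywords:** neural networks, global minima, gradient flow, Łojasiewicz exponent, moment problem

## 1 Introduction

A network that is wider than its target can represent the target in many ways. These representations, the perfect global minima, form finitely many branches with affine closures [2, 3]. Luo, Zhang and Zhang [1] proved that each branch separates from the other minimizers of the empirical loss at an explicit sample size, which is smaller than the number of parameters. They also divided the branches into two types. On the Morse–Bott branches, gradient flow converges exponentially. On the others they bound the loss by $O(|\gamma(t)-\theta^*|^4+e^{-\beta t})$, which leaves the rate in time undetermined.

We ask whether a degenerate branch has a single convergence rate. A branch is flat, and the Hessian has the same rank at almost all of its points, so one might expect that it does. In general it does not. Hyperplanes cut each branch into chambers, and the slowest rate in a chamber is given by a combinatorial formula in the outer weights. Their signs matter, and so do their magnitudes.

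Polynomial convergence caused by surplus neurons is known in several models. Richert, Worschech and Rosenow [4] found a $t^{-2}$ law for a smooth activation with fixed positive outer weights, using an ansatz and simulations. Xu and Du [5] proved a $t^{-3}$ law for ReLU networks learning one neuron. Zhou, Ge and Jin [6] proved a local $O(1/t)$ bound for the absolute value activation, and [7] treats the quadratic activation. Exact Łojasiewicz exponents have recently been computed for matrix factorizations and linear networks [8, 9]. In our classification, $t^{-2}$ is the first of infinitely many laws. One outer weight of the wrong sign can already make it exceptional and slow training down. This contrasts with matrix sensing, where dropping the positivity constraint restores exponential convergence [10]. To our knowledge, neither this family of rates nor its dependence on the outer weights has been described before.

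There are two technical issues. The first is to find the order to which coinciding neurons can cancel. Expansions in moments are standard for singular networks and mixtures [11, 12, 13]. Here the weights are fixed by the limit point, so we need to know when a moment system with *prescribed* signed weights has a real solution. We answer this with the Borsuk–Ulam theorem, adapting Pinkus's proof of the Hobby–Rice theorem [14]. The second issue is that a Łojasiewicz exponent only bounds the loss from above. For matching lower bounds we build invariant open sets, using results of Kurdyka, Mostowski and Parusiński [15].

Section 2 gives an overview and Section 3 collects the tools. Section 4 computes the exponent, Section 5 studies gradient flow, and Section 6 discusses what remains open.

## 2 A Glance at this Paper

### 2.1 Notations and Assumptions

The model and the target are
$$g(\theta,x)=\sum_{k=1}^m a_k\sigma(w_k\cdot x),\qquad f^*(x)=\sum_{i=1}^{m_0}\bar a_i\sigma(\bar w_i\cdot x),\qquad x\in\mathbb R^d,$$
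with $\theta=(a_k,w_k)_{k=1}^m$ and $m>m_0\ge1$. Given inputs $x_1,\dots,x_n$, put
$$e(\theta)=\big(g(\theta,x_l)-f^*(x_l)\big)_{l=1}^n,\qquad R=|e|^2 .$$
A *flow* is a solution of $\dot\gamma=-\nabla R(\gamma)$. We write $Q^*=\{\theta:g(\theta,\cdot)=f^*\}$. Constants in $\lesssim$ and $\asymp$ are locally uniform in $\theta$. In statements about $t\to\infty$ they may depend on the flow.

**Assumption 2.1.** The activation $\sigma$ is real analytic on $\mathbb R$ and is not a polynomial. The $\bar a_i$ are nonzero, and the $\bar w_i$ are nonzero and distinct. Moreover, one of the following holds.

- (a) The Taylor series of $\sigma$ at $0$ has infinitely many nonzero coefficients of each parity.
- (b) No two of the $\bar w_i$ are opposite.

Case (a) contains the generic activations of [1]. Case (b) admits tanh, sigmoid and softplus.

Fix a partition of $\{1,\dots,m\}$ into nonempty *clusters* $I_1,\dots,I_r$, where $r\ge m_0$, and put $\bar a_i=0$ for $i>m_0$. Its *branch* $Q\subseteq Q^*$ is the affine space of parameters with
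$$\sum_{k\in I_i}a_k=\bar a_i,\qquad w_k=v_i\ \ (k\in I_i).$$
Here $v_i=\bar w_i$ for $i\le m_0$, and $v_i$ is free for $i>m_0$. These spaces are the closures of the sets $Q^r_{P,\pi}$ of [1]. The codimension of $Q$ is
$$n_Q=r+(m+m_0-r)d<(d+1)m,$$
which is also the separation threshold of [1].

The normal space $\mathcal N$ of $Q$ consists of the $y=(\alpha_k,u_k)_{k=1}^m$ such that $\alpha_k$ is constant on each cluster and $\sum_{k\in I_i}u_k=0$ for $i>m_0$. We write $\theta=z+y$ with $z\in Q$ and $y\in\mathcal N$, and set $\rho=|y|=\operatorname{dist}(\theta,Q)$. From now on $a_k$ and $v_i$ denote the weights of $z$.

**Definition 2.2 (alternation number).** A list $b=(b_1,\dots,b_N)$ with sum zero is *nonresonant* if no nonempty proper sublist has sum zero. For each ordering of such a list, count the sign changes in the partial sums $S_1,\dots,S_{N-1}$. Then $\operatorname{alt}(b)$ is one plus the largest count.

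For $z\in Q$, let $b^i(z)$ be the list $(a_k)_{k\in I_i}$, with the entry $-\bar a_i$ appended if $i\le m_0$. Call $z$ *regular* if all these lists are nonresonant and the $v_i$ are nonzero and distinct. In case (b) we also require that no two $v_i$ are opposite. For regular $z$ put
$$\kappa(z)=\max_{i}\operatorname{alt}\big(b^i(z)\big).$$

The regular points form an open subset of $Q$ of full measure. On it, $\kappa$ is locally constant and at most $m-m_0+1$.

### 2.2 The Convergence Rate Problem

**Example.** Let four neurons learn $f^*(x)=2\sigma(\bar w\cdot x)$ from $n\ge4d+1$ generic samples. Consider the branch on which all $w_k=\bar w$ and $\sum a_k=2$, and its three points with outer weights
$$(\tfrac12,\tfrac12,\tfrac12,\tfrac12),\qquad(3,4,5,-10),\qquad(1,4,5,-8).$$
The Hessian has rank $d+1$ at all three, and the last two points even have the same signs. We ask three questions.

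- (a) **Geometry:** To what order does $R$ vanish normally to the branch?
- (b) **Slowest rate:** How slowly can a nearby flow converge?
- (c) **Typical rate:** Which rates occur on initial values of positive measure?

### 2.3 Main Results

**Theorem 2.3 (informal).** *Let $n\ge n_Q$. For almost all inputs, at almost every point of $Q$, the loss vanishes to order $2\kappa$ in its flattest normal direction, and its Łojasiewicz exponent is $1-\frac1{2\kappa}$. Nearby flows behave as in the table below. The slowest rate is always attained on an open set of initial values.*

| Lists $b^i$ | $\kappa$ | Slowest decay of $R$ | Almost every nearby flow |
|---|---|---|---|
| all have length $\le2$ | $1$ | exponential | exponential |
| some has length $\ge3$, none has two entries of each sign | $2$ | $t^{-2}$ | $t^{-2}$ |
| some has two entries of each sign | $3$ | $t^{-3/2}$ | $t^{-3/2}$ |
| some has two entries of each sign | $\ge4$ | $t^{-\kappa/(\kappa-1)}$ | not $o(t^{-3/2})$; rates can coexist |

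The first row is the Morse–Bott case of [1]. The precise statements are Theorems 4.3, 5.2 and 5.5 and Proposition 5.6. For $d=1$ we also show that no power laws other than $t^{-p/(p-1)}$, $p=2,\dots,\kappa$, occur.

**Example (continued).** The three points have $\kappa=2,3,4$. For the third, the ordering $1,-2,4,-8,5$ has partial sums $1,-1,3,-5$. For the second, three sign changes would need a positive entry smaller than $2$. So near the first two points the typical loss decays like $t^{-2}$ and $t^{-3/2}$, respectively. Near the third, it decays like $t^{-4/3}$ on an open set.

## 3 Preparing Lemmas and Propositions

### 3.1 Vanishing Moments with Prescribed Weights

**Lemma 3.1.** *Let $b$ be nonresonant of length $N\ge2$, and let $s\ge0$. There exist $u_1,\dots,u_N\in\mathbb R^d$, not all equal, with*
$$\sum_k b_ku_k^{\otimes j}=0\qquad(1\le j\le s)\tag{1}$$
*if and only if $s<\operatorname{alt}(b)$. When $d=1$, such points occupy at least $s+2$ distinct positions.*

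*Proof.* Since $\sum b_k=0$, condition (1) says that $\sum b_kP(u_k)=0$ for every polynomial $P$ of degree at most $s$. In particular it is translation invariant. By projecting onto a line, or embedding a line, we may assume $d=1$.

The step function $F(\tau)=\sum_{u_k\le\tau}b_k$ has compact support, and $\sum b_kP(u_k)=-\int P'F$. Thus (1) says that $F$ is orthogonal to all polynomials of degree less than $s$. A nonzero step function with this property changes sign at least $s$ times. Otherwise we could integrate it against a polynomial with the same sign changes and get a nonzero result.

Suppose (1) holds, and order the $u_k$ increasingly. The values of $F$ between consecutive distinct positions form a nonempty subsequence of the partial sums of $b$, and they are nonzero. Hence there are at least $s+2$ positions, and $\operatorname{alt}(b)>s$.

Conversely, order $b$ so that $S_{k_0},\dots,S_{k_s}$ alternate in sign for some $k_0<\dots<k_s<N$. For a unit vector $\zeta\in\mathbb R^{s+1}$, cut $[0,1]$ into consecutive intervals of lengths $\zeta_0^2,\dots,\zeta_s^2$. Let $F_\zeta$ equal $\operatorname{sgn}(\zeta_j)|S_{k_j}|$ on the $j$-th interval. The map
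$$\zeta\mapsto\Big(\int_0^1F_\zeta(\tau)\,\tau^h\,d\tau\Big)_{0\le h<s}\in\mathbb R^s$$
is continuous and odd, so it has a zero by the Borsuk–Ulam theorem.

At this zero $F_\zeta$ changes sign $s$ times, so the $\zeta_j$ are nonzero and alternate. After replacing $\zeta$ by $-\zeta$ if necessary, $F_\zeta$ takes the values $S_{k_j}$. Let $\tau_0<\dots<\tau_{s+1}$ be the endpoints of the intervals. Put $u_k=\tau_j$ for $k_{j-1}<k\le k_j$, where $k_{-1}=0$ and $k_{s+1}=N$. Then $F=F_\zeta$ almost everywhere, and (1) holds. ∎

**Lemma 3.2.** *A nonresonant list has $\operatorname{alt}(b)\ge2$ if and only if $N\ge3$. It has $\operatorname{alt}(b)\ge3$ if and only if it contains at least two entries of each sign.*

*Proof.* Necessity is clear, since the partial sums start and end at $0$. If $N\ge3$, put two entries of equal sign first and last; this forces a sign change.

Suppose there are two entries of each sign, and let $T$ be the sum of the positive entries. Let $b_+$ and $-b_-$ be the entries of each sign with the least magnitude. Take $b_+$, then the negative entries other than $-b_-$, then the other positive entries, and finally $-b_-$. The partial sums include $b_+$, $b_++b_--T$ and $b_-$, in this order. The middle one is nonpositive, hence negative. ∎

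### 3.2 Linear Independence and Factorization of the Residual

The next lemma uses the power series argument of [1, Section 3].

**Lemma 3.3.** *Let $z$ be regular, and let $P_{i,j}$ be homogeneous polynomials of degree $j$. If the finite sum $\sum_{i,j}P_{i,j}(x)\sigma^{(j)}(v_i\cdot x)$ vanishes identically, then all $P_{i,j}=0$.*

*Proof.* For $x$ in a dense set, the numbers $p_i=v_i\cdot x$ are nonzero and distinct. In case (b) their absolute values are also distinct. Write $\sigma(\tau)=\sum c_h\tau^h$ and evaluate the identity at $\varepsilon x$. The coefficient of $\varepsilon^h$ is
$$c_h\sum_iq_i(h)p_i^h,\qquad q_i(h)=\sum_jP_{i,j}(x)\,p_i^{-j}\,h(h-1)\cdots(h-j+1).$$

Suppose some $q_i\ne0$, and choose such an $i$ with $|p_i|$ largest. If no $p_{i'}$ equals $-p_i$, the sum is nonzero for all large $h$. If $p_{i'}=-p_i$, then one of the polynomials $q_i\pm q_{i'}$ is nonzero, so the sum is nonzero for all large $h$ of one parity. Either way Assumption 2.1 is contradicted. Hence all $q_i=0$, and so all $P_{i,j}(x)=0$. ∎

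For $z\in Q$ and any $y=(\alpha_k,u_k)_k$, not necessarily normal, define
$$M_{i,0}=\sum_{k\in I_i}\alpha_k,\qquad M_{i,j}=\sum_{k\in I_i}(a_k+\alpha_k)u_k^{\otimes j},\qquad \mu_{i,j}(u)=\sum_{k\in I_i}a_ku_k^{\otimes j}\qquad(1\le j\le m).$$
Let $M=M(z,y)$ and $\mu$ be the vectors formed by these symmetric tensors. For small $y\in\mathcal N$ we have $M_{i,0}=|I_i|\alpha_k$ for $k\in I_i$. Consequently
$$M_{i,j}=\mu_{i,j}(u)+O(\rho|\alpha|),\qquad |M|\asymp|\alpha|+|\mu(u)|.\tag{2}$$

**Lemma 3.4.** *There are smooth functions $\ell_{i,j}(z,y,x)$, with $\ell_{i,j}(z,0,x)=\sigma^{(j)}(v_i\cdot x)/j!$, such that*
$$g(z+y,x)-f^*(x)=\sum_{i=1}^r\sum_{j=0}^m\ell_{i,j}(z,y,x)\,\langle M_{i,j},x^{\otimes j}\rangle .$$
*In particular, $e(z+y)=L(z,y)M(z,y)$ for a smooth matrix function $L$.*

*Proof.* Take $m+1$ nodes: the numbers $u_k\cdot x$ for $k\in I_i$, padded with zeros. Let $\sum_{j\le m}\ell_{i,j}\tau^j$ be the Hermite interpolant of $\tau\mapsto\sigma(v_i\cdot x+\tau)$ at these nodes. Divided differences depend smoothly on the nodes, and at $y=0$ the interpolant is the Taylor polynomial. Substitute the interpolant into
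$$\sum_{k\in I_i}(a_k+\alpha_k)\sigma(v_i\cdot x+u_k\cdot x)-\bar a_i\sigma(v_i\cdot x)$$
and sum over $i$. ∎

### 3.3 Theory of Subanalytic Sets

All the sets and functions below are defined from analytic functions restricted to bounded boxes, so they are subanalytic. We use curve selection, the formula for the dimension of a family, and two further standard facts [16]. First, $\dim(\overline\Gamma\setminus\Gamma)<\dim\Gamma$ for a nonempty subanalytic set $\Gamma$. Second, a subanalytic function is continuous almost everywhere.

We also use three results from [15].

- **(K1)** If $\phi$ is analytic and $\phi(0)=0$, then $|y||\nabla\phi|\gtrsim|\phi|$ near $0$. This is the Bochnak–Łojasiewicz inequality [15, Lemma 4.3].
- **(K2)** Let $\Phi$ be subanalytic and $C^1$ on a punctured neighborhood of $0$. Only finitely many real numbers are limits of $\Phi(y)$ along sequences with $y\to0$ and $|y||\nabla\Phi(y)|\to0$ [15, Proposition 5.1].
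- **(K3)** If a nonconstant analytic gradient trajectory converges to $\gamma_\infty$, then $(\gamma-\gamma_\infty)/|\gamma-\gamma_\infty|$ converges. This is the main theorem of [15].

**Lemma 3.5 (from slices to neighborhoods).** *Let $B\subseteq Q\times\mathcal N$ be subanalytic. For almost every $z\in Q$, if $(z,0)$ is not in the closure of $B\cap(\{z\}\times\mathcal N)$, then it is not in the closure of $B$.*

*Proof.* The function $\delta(z)=\inf(\{|y|:(z,y)\in B\}\cup\{1\})$ is continuous almost everywhere. At a point of continuity with $\delta(z)>0$, the set $B$ misses a neighborhood of $(z,0)$. ∎

**Lemma 3.6 (barriers).** *Let $\phi$ be analytic near $0$, let $\rho=|y|$, and let $p\ge1$ be an integer. For all but finitely many $K>0$, we have*
$$\langle\nabla\phi,\nabla(\phi-K\rho^{2p})\rangle>0$$
*at all sufficiently small $y\ne0$ with $\phi(y)=K\rho^{2p}$.*

*Proof.* Let $K$ avoid the finite set given by (K2) for $\Phi=\phi/\rho^{2p}$. If the claim fails, it fails along a subanalytic arc $y=\rho\,\omega(\rho)$ with $|\omega|=1$. Puiseux expansion gives $\rho\omega'(\rho)\to0$.

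Split $\nabla\phi$ into its radial part $\partial_\rho\phi$ and its spherical part $\nabla'\phi$. Differentiating $\phi=K\rho^{2p}$ along the arc gives
$$\partial_\rho\phi-2pK\rho^{2p-1}=-\langle\nabla'\phi,\rho\omega'\rangle=o(|\nabla'\phi|).$$
Thus $\rho^{2p}|\nabla\Phi|=(1+o(1))|\nabla'\phi|$. By the choice of $K$, it follows that $|\nabla'\phi|\gtrsim\rho^{2p-1}$, and hence $\partial_\rho\phi=O(|\nabla'\phi|)$. The inner product in question is therefore
$$|\nabla'\phi|^2+\partial_\rho\phi\,(\partial_\rho\phi-2pK\rho^{2p-1})=(1+o(1))|\nabla'\phi|^2>0,$$
a contradiction. ∎

## 4 Loss Landscape Near $Q^*$

**Lemma 4.1.** *Let $z^*$ be regular and $\kappa=\kappa(z^*)$. Then $|M|\gtrsim\rho^\kappa$ near $z^*$. Moreover, there is a unit vector $y_0\in\mathcal N$ with $|M(z^*,sy_0)|=O(s^\kappa)$ as $s\to0$.*

*Proof.* Attach the positions $u_k$ to the entries $a_k$ of $b^i$, and the position $0$ to the entry $-\bar a_i$. If $y\in\mathcal N$ and $(u_k)_{k\in I_i}\ne0$, these positions are not all equal. By Lemma 3.1, $\mu_{i,1},\dots,\mu_{i,\kappa}$ do not all vanish. Homogeneity and compactness give $|\mu(u)|\gtrsim|u|^\kappa$, uniformly for $z$ near $z^*$. Now use (2).

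For the second claim, choose a list of length at least two with alternation number $\kappa$, and apply Lemma 3.1 with $s=\kappa-1$. Translate the solution so that the position of $-\bar a_i$ is $0$ if $i\le m_0$, or so that its mean is $0$ if $i>m_0$. Set all other coordinates to zero and normalize. ∎

**Proposition 4.2 (good points).** *Let $n\ge n_Q$. For almost all $(x_1,\dots,x_n)$, almost every $z^*\in Q$ is regular and has the following properties.*

- *(a) $R\asymp|M|^2$ near $z^*$.*
- *(b) $\rho|\nabla R|\gtrsim R$ and $|\langle y,\nabla R\rangle|\lesssim R$ near $z^*$.*
- *(c) For each integer $p\ge1$ and all but finitely many rational $K>0$, there is a neighborhood of $z^*$ within which no flow leaves the set $\{R<K\rho^{2p}\}$.*

*We call such points good.*

*Proof.* (a) The upper bound is Lemma 3.4. For the lower bound, fix a regular $z$ and a small $\delta>0$. The semialgebraic set
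$$\Gamma=\{(y,M/|M|):y\in\mathcal N,\ 0<|y|<\delta\}$$
has dimension $n_Q$. So $\Xi=\{\xi:(0,\xi)\in\overline\Gamma\}$ has dimension at most $n_Q-1$. By Lemma 3.3, each $\xi\in\Xi$ defines a nonzero analytic function
$$h_\xi(x)=\sum_{i,j}\sigma^{(j)}(v_i\cdot x)\langle\xi_{i,j},x^{\otimes j}\rangle/j!.$$

We count dimensions as in [17]. The set of $(\xi,x_1,\dots,x_n)$ with $\xi\in\Xi$ and all $h_\xi(x_l)=0$ has dimension at most
$$n_Q-1+n(d-1)<nd.$$
Hence, for almost all inputs, $L(z,0)\xi\ne0$ for every $\xi\in\Xi$. It follows that $|e|\gtrsim|M|$ near $z$ on the slice $z+\mathcal N$. Indeed, otherwise a subsequence of $M/|M|$ would converge to a point of $\Xi\cap\ker L(z,0)$.

The pairs of inputs and points $z$ for which this estimate fails form a locally subanalytic, hence measurable, set. By Fubini's theorem, for almost all inputs the estimate holds for almost all $z$. Apply Lemma 3.5 to the sets $\{hR<|M|^2\}$, $h\in\mathbb N$.

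(b) The first inequality holds on each slice by (K1). Lemma 3.5, applied to the sets $\{h\rho|\nabla R|<R\}$, makes it locally uniform.

For the second, let $\partial_y$ denote the derivative in the direction $y$. We have $\partial_yM_{i,0}=M_{i,0}$ and $\partial_yM_{i,j}=jM_{i,j}+O(|\alpha|)$ for $j\ge1$. So $|\partial_ye|\lesssim|M|$ by Lemma 3.4 and (2). Hence $|\partial_yR|\lesssim|M|^2\lesssim R$.

(c) Write $\nabla_z$ and $\nabla_y$ for the components of the gradient along $Q$ and $\mathcal N$. Along a flow,
$$\frac d{dt}(R-K\rho^{2p})=-|\nabla_zR|^2-\langle\nabla_yR,\nabla_y(R-K\rho^{2p})\rangle .$$
Apply Lemma 3.6 on each slice, and then Lemma 3.5 for each of the countably many pairs $(p,K)$. This shows that the derivative is negative at nearby points with $R=K\rho^{2p}$ and $\rho>0$. A nonconstant flow never reaches $Q$, so the claim follows. ∎

We recall Łojasiewicz's argument [15, Section 1]. If $|\nabla R|\gtrsim R^\beta$ along a flow, with $\beta<1$, then its remaining length is $O(R^{1-\beta})$. If the inequality holds near a zero of $R$, then flows starting close enough to that zero stay close to it and converge to zeros of $R$.

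**Theorem 4.3 (exact exponent).** *Let $z^*$ be good and $\kappa=\kappa(z^*)$. Near $z^*$,*
$$R\gtrsim\operatorname{dist}(\theta,Q)^{2\kappa},\qquad|\nabla R|\gtrsim R^{1-\frac1{2\kappa}} .$$
*Neither exponent can be decreased.*

*Proof.* The first inequality follows from Lemma 4.1 and Proposition 4.2(a). It is sharp along $z^*+sy_0$. The second follows from the first and $|\nabla R|\gtrsim R/\rho$.

If $|\nabla R|\gtrsim R^\beta$ near $z^*$ with $\beta<1$, Łojasiewicz's argument gives $\rho\lesssim R^{1-\beta}$. Along $z^*+sy_0$ this forces $2\kappa(1-\beta)\le1$. ∎

To identify typical flows we need the quadratic moments in more detail. For regular $z$, let
$$E_i=\Big\{u\in\mathbb R^{I_i}:\sum a_ku_k=0,\text{ and also }\sum u_k=0\text{ if }i>m_0\Big\}.$$
Let $A_i$ be the symmetric operator on $E_i$ that represents the form $\sum a_ku_k^2$.

This operator is invertible. Indeed, if $E_i\neq0$, then all $a_k$ in the cluster are nonzero. A vector in the kernel satisfies $a_ku_k=\lambda a_k+\lambda'$, with $\lambda'=0$ if $i\le m_0$. If $i>m_0$, summing over $k$ also gives $\lambda'=0$. So the vector is constant, and the only constant vector in $E_i$ is $0$.

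**Lemma 4.4 (gap between orders).** *Let $z^*$ be good and $2\le p\le\kappa(z^*)$. Assume that $p\le3$ or $d=1$. Then $z^*$ has a neighborhood with the following property. For every $\Lambda$ there is $\eta>0$ such that, in this neighborhood,*
$$\eta^{-1}\rho^{2p}\le R\le\eta\rho^{2p-2}\quad\Longrightarrow\quad\rho|\nabla R|\ge\Lambda R .$$

*Proof.* Take a compact neighborhood on which $z$ is regular and $R\asymp|M|^2$. Consider a sequence in it with
$$\rho^p=o(|M|),\qquad|M|=o(\rho^{p-1}).$$
We must show that $\rho|\nabla R|/R$ is unbounded, and we may pass to subsequences.

It suffices to find directions $v$, not necessarily normal, with $|v|=o(\rho)$ and $\partial_vM=M+o(|M|)$. Here $z$ is held fixed. Lemma 3.4 then gives $\partial_ve=e+o(|M|)$, so that $|v||\nabla R|\ge(2+o(1))R$.

Take $v=(\alpha,\hat u)$, and note that $|\alpha|\lesssim|M|=o(\rho)$. The moments of degree $0$ are reproduced exactly. Moments of degree at least $p$, and their derivatives along $v$, are $O(\rho^p)=o(|M|)$. By (2), it remains to find, in each cluster, a vector $\hat u$ with
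$$|\hat u|=o(\rho),\qquad D\mu_j(u)[\hat u]=\mu_j(u)+o(|M|)\quad(1\le j<p).\tag{3}$$
We drop the cluster index and assume $u\ne0$ on the cluster.

*Case $p\le3$.* Regard $u$ as a matrix with $d$ columns. Split it orthogonally as $u=u'+u''$, where the columns of $u'$ lie in $E$. Then $|u''|\lesssim|\mu_1(u)|\lesssim|M|$. If $p=2$, take $\hat u=u''$.

If $p=3$, put $T=u'^{\mathsf T}Au'=\mu_2(u)+O(\rho|M|)$. Rotate $\mathbb R^d$ so that the columns of $u'$ are orthogonal, with norms $s_1,\dots,s_d$. Define
$$B_{hl}=\frac{T_{hl}}{s_h^2+s_l^2}\quad(\text{with }0/0=0),\qquad V=A^{-1}u'B .$$
Then $V^{\mathsf T}Au'+u'^{\mathsf T}AV=T$. Since $|T_{hl}|\lesssim s_hs_l$, we also have
$$|V|^2\lesssim\sum_{h,l}\frac{T_{hl}^2}{s_h^2+s_l^2}\lesssim|T|\lesssim|M|=o(\rho^2).$$
So $\hat u=u''+V$ satisfies (3).

*Case $d=1$.* Assume that $z$ converges and $u/|u|\to\omega$. Let $q$ be the least $j\geq1$ with $\mu_j(\omega)\ne0$ for the limiting weights. By Lemma 3.1, $q$ exists and $\omega$ has at least $q$ distinct entries. Hence the Vandermonde matrix $(ja_k\omega_k^{j-1})_{j\le q,\,k}$ has rank $q$.

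Put $q'=\min(q,p-1)$. By scaling, we can solve $D\mu_j(u)[\hat u]=\mu_j(u)$ for $j\le q'$ with
$$|\hat u|\lesssim\max_{j\le q'}\frac{|\mu_j(u)|}{|u|^{j-1}}\lesssim|u| .$$
For $q<j<p$, both $\mu_j(u)$ and $D\mu_j(u)[\hat u]$ are $O(|u|^{q+1})=o(|\mu_q(u)|)=o(|M|)$.

Finally, along a subsequence either $|u|=o(\rho)$ or $|u|\asymp\rho$. In the first case $|\hat u|=o(\rho)$ at once. In the second, $|\hat u|\lesssim|M|/\rho^{p-2}=o(\rho)$. ∎

## 5 Dynamics of Gradient Flow Near $Q^*$

Let $z^*$ be a good point and $\kappa=\kappa(z^*)$. By Theorem 4.3, flows that start close enough to $z^*$ remain in any prescribed neighborhood of it and converge to points $\gamma_\infty\in Q$. We consider only such flows. A nonconstant flow has *order $p$* if $R\asymp\rho^{2p}$ along it as $t\to\infty$.

### 5.1 The Slowest Rate

**Lemma 5.1.** *A flow of order $1$ converges exponentially. A flow of order $p\ge2$ satisfies*
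$$R\asymp t^{-\frac p{p-1}},\qquad\rho\asymp|\gamma-\gamma_\infty|\asymp t^{-\frac1{2p-2}} .$$

*Proof.* By Proposition 4.2(b),
$$-\dot R\gtrsim R^2/\rho^2,\qquad\Big|\frac d{dt}\rho^2\Big|\lesssim R.\tag{4}$$
The first inequality gives $-\dot R\gtrsim R^{2-1/p}$, hence the upper bound on $R$. For $p\ge2$, the second gives $\frac d{dt}\rho^{2-2p}\lesssim1$, hence the lower bound on $\rho$. The relation $R\asymp\rho^{2p}$ supplies the opposite bounds. Łojasiewicz's argument gives $\rho\le|\gamma-\gamma_\infty|\lesssim R^{1/(2p)}\asymp\rho$. ∎

**Theorem 5.2 (slowest rate).** *Let $\kappa\ge2$.*

- *(a) Every flow starting near $z^*$ satisfies $R=O(t^{-\kappa/(\kappa-1)})$ and $|\gamma-\gamma_\infty|=O(t^{-1/(2\kappa-2)})$.*
- *(b) There is an open set, with $z^*$ in its closure, from which every flow has order $\kappa$. For these flows both bounds in (a) are attained up to constants.*

*Proof.* Theorem 4.3 gives $-\dot R\gtrsim R^{2-1/\kappa}$, and it bounds the remaining length by $O(R^{1/(2\kappa)})$. This proves (a).

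For (b), choose $K$ as in Proposition 4.2(c) with $p=\kappa$, so large that $R(z^*+sy_0)<Ks^{2\kappa}$ for small $s>0$. Intersect $\{R<K\rho^{2\kappa}\}$ with a small open neighborhood of $z^*$. Flows from this set keep $R<K\rho^{2\kappa}$, and $R\gtrsim\rho^{2\kappa}$ always holds. ∎

Along the flows in (b), every limit point of $y/\rho$ satisfies $\mu_{i,j}=0$ for all $j<\kappa$, by (2). Thus the neurons approach their limits in a pattern that solves the moment system (1).

**Corollary 5.3 (every exponent occurs).** *Let $2\le p\le m-m_0+1$ and*
$$n\ge m+m_0d+(p-1)(d-1).$$
*For almost all inputs, there is a nonempty open set of initial values whose flows converge to $Q^*$ with $R\asymp t^{-p/(p-1)}$. In particular, at the overparameterized sample size $n=m_0+md$, all these laws have positive probability under any initialization with a positive density.*

*Proof.* Let $I_1$ contain $p$ neurons, and let all other clusters be singletons. Then $n_Q=m+m_0d+(p-1)(d-1)$. Choose $S_1=-\bar a_1$, choose $S_2,\dots,S_p$ so that the signs alternate, and put $S_{p+1}=0$. Give the neurons of $I_1$ the weights $S_{k+1}-S_k$.

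These choices fill an open subset of $Q$, and $\kappa=p$ at its regular points. Apply Theorem 5.2 at a good point of this subset. ∎

**Remark.** The generalization error has the same rates. By Lemmas 3.3 and 3.4, $\|g(\theta,\cdot)-f^*\|_{L^2}^2\asymp|M|^2$ near a regular point, for every compactly supported input density.

Large values of $\kappa$ are also common. Suppose $s$ weights in one cluster are drawn independently from a symmetric density, and a further weight is determined by the constraint on their sum. Sort the $s$ weights by magnitude, select one from each run of equal signs, and place the selected weights first. Their partial sums alternate, so $\kappa$ is at least the number of runs. The mean number of runs is $(s+1)/2$.

### 5.2 The Rate of Almost Every Flow

**Proposition 5.4 (fast flows are exceptional).** *If $\kappa\ge2$, the initial values near $z^*$ whose flows have order $1$ form a null set. If $\kappa\ge3$, so do those whose flows have order $2$.*

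*Proof.* *Step 1: coordinates.* Let $C_z\subseteq\mathcal N$ consist of the vectors with $\alpha=0$ and all $\mu_{i,1}=0$. Thus $C_z=\bigoplus_iE_i^d$, and $C_z\ne0$ because $\kappa\ge2$. Using orthonormal frames that depend smoothly on $z$, write $y=(\xi,\zeta)\in C_z\oplus C_z^\perp$. By Lemma 3.4, the Taylor expansion of the residual is
$$e=B_z\zeta+q_z(\xi)+O(\rho|\zeta|+|\xi|^3).$$
Here $q_z(\xi)$ is a linear function of the tensors $\mu_{i,2}(\xi)$, and $B_z$ is injective by Proposition 4.2(a).

So $\operatorname{Hess}R(z)$ has kernel $\{\zeta=0\}$ and is positive definite on its orthogonal complement. Since $e$ vanishes on $Q$, the flow satisfies
$$\dot z=O(\rho|e|),\qquad\dot\xi=-2(\partial_\xi e)^{\mathsf T}e+O(\rho^2|e|),\qquad\dot\zeta=-2(\partial_\zeta e)^{\mathsf T}e+O(\rho^2|e|).\tag{5}$$

*Step 2: reduction.* We use the center manifold reduction theorem [18, Section 5.1]. Near $z^*$ it provides two objects.

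- A locally invariant $C^6$ manifold $W=\{\zeta=h(z,\xi)\}$, which is tangent to the kernel at $z^*$ and contains all nearby equilibria.
- A $C^1$ submersive retraction $\Pi$ onto $W$, which maps flows to flows and for which $|\gamma-\Pi\gamma|$ decays exponentially.

At a nearby point $z\in Q$, the tangent space of $W$ is invariant under the Hessian and close to its kernel, so it equals the kernel. Thus $h=O(|\xi|^2)$ and $Dh=O(|\xi|)$.

On $W$ we therefore have $e=O(|\xi|^2)$, and (5) gives $\dot z,\dot\xi=O(|\xi|^3)$. It follows that $\dot\zeta=Dh\,(\dot z,\dot\xi)=O(|\xi|^4)$. The last equation of (5) now yields $B_z^{\mathsf T}e=O(|\xi|^3)$.

Let $\tilde q_z$ be the component of $q_z$ orthogonal to the range of $B_z$, and put $P_z=|\tilde q_z|^2$. Then $e=\tilde q_z(\xi)+O(|\xi|^3)$ on $W$, and
$$R=P_z(\xi)+O(|\xi|^5),\qquad\dot z=O(|\xi|^3),\qquad\dot\xi=-\nabla P_z(\xi)+O(|\xi|^4).\tag{6}$$

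By (6), nonconstant flows in $W$ satisfy $|\xi|\gtrsim t^{-1/2}$. So a flow of order $1$ must start in the null set $\Pi^{-1}(Q)$. If $\gamma$ has order $2$, then so does $\Pi\gamma$, by Lemma 5.1 and exponential closeness. It remains to prove that, when $\kappa\ge3$, the flows of order $2$ fill a null subset of $W$.

*Step 3: blowing up.* Put $\xi=s\omega$ with $|\omega|=1$, and change time by $d\tau=s^2dt$. Then (6) becomes a $C^3$ system that extends across $s=0$:
$$z'=O(s),\qquad s'=-4sP_z(\omega)+O(s^2),\qquad\omega'=-\nabla^SP_z(\omega)+O(s).$$
Here $\nabla^S$ is the gradient on the unit sphere.

Along a flow of order $2$ we have $s^2\asymp1/t$, so $\tau\to\infty$. By (K3) and $\rho\asymp|\gamma-\gamma_\infty|$, the direction $\omega$ converges. The flow therefore tends to an equilibrium $(z,0,\omega)$ of the new system. Write $P=P_z$. At this equilibrium $\nabla P(\omega)=\lambda\omega$, where $\lambda=4P(\omega)$ is positive because the order is $2$.

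*Step 4: instability.* The sphere over $(z,0)$ is invariant. The linearization on it is $\lambda I-D^2P(\omega)$, restricted to $\omega^\perp$. Also $D^2P(\omega)\omega=3\lambda\omega$. So there is a positive eigenvalue as soon as some $v\ne0$ satisfies $D^2P(\omega)[v,v]\le0$.

Choose a cluster with alternation number at least $3$. By Lemma 3.1, its operator $A$ has a nonzero isotropic vector. Being invertible, $A$ is indefinite. In an orthonormal eigenbasis of $A$, let the component of $\omega$ in this cluster have rows $U_h\in\mathbb R^d$, so that $\mu_2=\sum\lambda_hU_h^{\otimes2}$.

If all $U_h=0$, let $v$ be the tensor product of an isotropic vector with a nonzero vector of $\mathbb R^d$. Then $P(\omega+\varepsilon v)$ is constant in $\varepsilon$, as required.

Otherwise, number the rows so that $\lambda_1\lambda_2<0$ and $(U_1,U_2)\ne0$. With $\beta=|\lambda_2/\lambda_1|^{1/2}$, consider the curve
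$$U_1(\varepsilon)=U_1\cosh\varepsilon+\beta U_2\sinh\varepsilon,\qquad U_2(\varepsilon)=U_2\cosh\varepsilon+\beta^{-1}U_1\sinh\varepsilon .$$
It preserves $\mu_2$, and hence $P$. If $v$ is its initial velocity, differentiating twice gives
$$D^2P(\omega)[v,v]=-\lambda\big(|U_1|^2+|U_2|^2\big)<0 .$$

*Step 5: conclusion.* We finish with the usual argument for avoidance of saddles [19]. By the center-stable manifold theorem, each equilibrium with a positive eigenvalue has a neighborhood in which the forward orbits that never leave lie in a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover all such equilibria. Preimages of the corresponding submanifolds at integer times form a null set, and this set contains every flow of order $2$ in $W$. ∎

**Theorem 5.5 (typical rate).** *The following hold for initial values in a neighborhood of $z^*$.*

- *(a) If $d=1$ or $\kappa\le3$, every nonconstant flow has an integer order $p\in\{1,\dots,\kappa\}$.*
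- *(b) If $\kappa\le3$, almost every flow has order $\kappa$.*
- *(c) If $\kappa\ge3$, almost every flow satisfies $\rho\gtrsim t^{-1/4}$ and $\limsup_{t\to\infty} t^{3/2}R>0$.*

*Proof.* Put $H_q=R/\rho^{2q}$. Along a nonconstant flow,
$$\frac d{dt}\log H_q\le-\frac{|\nabla R|}{\rho R}\big(\rho|\nabla R|-2qR\big).$$
Let $p$ be as in Lemma 4.4, and take $\eta$ for $\Lambda=2p+1$. Then both $H_{p-1}$ and $H_p$ strictly decrease wherever $H_{p-1}\le\eta$ and $H_p\ge\eta^{-1}$.

We claim that $H_p$ is bounded if $\liminf H_{p-1}=0$. Choose $t_0$ with $H_{p-1}(t_0)<\eta$ and with $\rho\le\eta$ from then on. At a later time with $H_{p-1}=\eta$, we would have $H_p=\eta/\rho^2\ge\eta^{-1}$, so $H_{p-1}$ would be decreasing. Thus $H_{p-1}$ never reaches $\eta$. Consequently $H_p\le\max(H_p(t_0),\eta^{-1})$, which proves the claim.

Now $H_1$ is bounded above and $H_\kappa$ is bounded below. Applying the claim for $p=2,3,\dots$ proves (a). Part (b) follows from (a) and Proposition 5.4.

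For arbitrary $d$ and $\kappa\ge3$, the claim shows that a flow has order $1$, has order $2$, or satisfies $R\lesssim\rho^6$. The first two cases are null. In the third, (4) gives $\rho^2\gtrsim t^{-1/2}$ and $\rho^2\lesssim\int_t^\infty R$. This proves (c). ∎

### 5.3 Coexistence of Rates

The restriction $\kappa\le3$ in Theorem 5.5(b) cannot be dropped.

**Proposition 5.6.** *Let $d=1$, $m_0=1$, $\bar a_1=1$, $m=4$ and $n\ge5$, and let $Q$ be the branch with one cluster. For almost all inputs, $Q$ has good points with $\kappa=4$ that also lie in the closure of an open set of initial values of order $3$.*

*Proof.* Here $L(z,0)$ is an $n\times5$ matrix independent of $z$. By Lemma 3.3 it is injective for almost all inputs. So $R\asymp|M|^2$ near every point of $Q$, including the resonant point with weights $a^0=(\frac12,\frac12,2,-2)$.

Let $\Omega$ be a small closed spherical cap around $\omega^0=(0,0,1,1)/\sqrt2$ on which $u_3,u_4>\max(0,u_1,u_2)$. For $u\in\Omega$, the ordering in Lemma 3.1 begins with a permutation of $(-1,a_1,a_2)$. Hence $S_3=a_1+a_2-1$. If $\mu_1=\mu_2=\mu_3=0$, the step function $F$ either vanishes or changes sign three times. We make three observations.

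1. For $a=a^0$, the only common zero of $\mu_1,\mu_2,\mu_3$ in $\Omega$ is $\omega^0$. Indeed $S_3=0$, so $F$ cannot change sign three times, and $F=0$ forces $u=\omega^0$. By (2), there is $c>0$ such that $R\ge c\rho^6$ for all $a$ near $a^0$ and all small $y$ with $u=0$ or $u/|u|\in\partial\Omega$.

2. For $a$ near $a^0$ with $S_3<0$, there is no common zero in $\Omega$. Here $F\neq0$, and three sign changes would require $S_1<0<S_2$. But $S_1<0$ means $S_1=-1$, and then $S_2$ is close to $-\frac12$.

3. For $a=a^0$, the map $(\mu_1,\mu_2)$ has rank two at $\omega^0$. So for nearby $a$ it has a unit zero $\omega^a$, with $\omega^a\to\omega^0$ and $\mu_3(\omega^a)\to0$ as $a\to a^0$.

Choose a good point $z^*$ near $a^0$ with $S_3<0$. By observation 3, we can arrange that $R<\frac c2\rho^6$ on a short ray from $z^*$ in the direction $\omega^a$. Take $K\in(\frac c2,c)$ as in Proposition 4.2(c) with $p=3$.

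Near $z^*$, the open set
$$\{R<K\rho^6,\ u\neq0,\ u/|u|\in\operatorname{int}\Omega\}$$
is then invariant, by observation 1, and it contains the ray. By observation 2, $R\gtrsim\rho^6$ on it. So its flows have order $3$.

Finally, the ordering $a_1,-1,a_3,a_4,a_2$ has partial sums close to $\frac12,-\frac12,\frac32,-\frac12$. Hence $\kappa(z^*)=4$. ∎

## 6 Conclusion and Discussion

At almost every point of a separated branch, the Łojasiewicz exponent and the slowest convergence rate can be read from the outer weights. They do not depend on the input dimension, on the activation, or on the number of generic samples beyond the separation threshold. The slowest rate occurs on an open set of initial values, and its exponent approaches $1$ as the number of surplus neurons grows.

Three questions remain open. First, our results omit a null subset of each branch, and some omission is necessary. For $m=2$ and $m_0=1$, take $a_2=s$, $a_1=\bar a_1-s$, $|u_2|=s$ and $a_1u_1+a_2u_2=0$. Then $R=O(s^6)$ at distance of order $s$ from $Q^*$, although $\kappa\le2$ at all regular points. A formula at resonant points would complete the picture. Second, for $d\ge2$ and $\kappa\ge4$, we do not know whether every flow has an integer order. Third, we have not determined how likely each chamber is under a standard initialization.
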